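\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LAB}{\mathrm{LAB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{What Kernel Learning Can Gain:\\ Interaction Order, Sparsity and Learning Curves\\ of Locally Adaptive Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
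\maketitle

\begin{abstract}
Learning the kernel, for instance with one bandwidth vector per center, is meant to give kernel machines the flexibility of deep networks. We determine how much it gives on two large classes of targets with $d$ Gaussian inputs. Our lower bounds allow each of the $k$ centers its own metric and its own profile, and they put no constraint on the coefficients. The first class contains all functions of binned features. On it, a learned kernel machine captures only interactions of order $O(\log kd)$, and at each fixed order only $k\,d^{o(1)}$ of them. Locally-Adaptive-Bandwidth (LAB) RBF kernels attain both limits. As a consequence, for $d\le k\le e^{\sqrt d}$, a machine with $k$ learned kernels is worth $d^{\Theta(\log k)}$ fixed features. The second class consists of generalized additive models, which small two-hidden-layer networks approximate. For these we enclose the risk of the best machine with $d^\ell$ centers between two explicit staircases, whose exponents differ by a factor of at most two. Where their steps overlap, this gives the exact limiting risk. The proofs rest on two inequalities for the interaction coefficients of an arbitrary learned kernel machine.
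\end{abstract}

\section{Introduction}

A kernel machine trained on $N$ samples predicts with an expansion $\sum_{j\le N}a_jK(\vx,\vx_j)$. When $K$ is chosen before the labels are seen, the limits of this model are well understood. The predictor lies in an $N$-dimensional space that does not depend on the target. In high dimension, a rotation-invariant kernel with $d^\ell$ samples fits a polynomial of degree $\lfloor\ell\rfloor$ and nothing more, so its learning curve is a staircase \citep{ghorbani}.

Kernel learning is an attempt to escape these limits without giving up the form of the predictor. Recursive feature machines learn a common metric \citep{rfm}. \citet{he} go further and attach a trainable bandwidth vector to every center:
\begin{equation}\label{eq:lab}
G(\vx)=\sum_{j=1}^k a_j\exp\bigl\{-\|\theta_j\odot(\vx-\mathbf c_j)\|_2^2\bigr\}.
\end{equation}
They fit these LAB RBF kernels without a ridge penalty and report accuracy comparable to that of residual networks. Their explanation is that the hypothesis space is large while the estimator is sparse. Their learning rate, however, is stated through the approximation error of the best single bandwidth. It leaves the motivating question open: \emph{which targets does kernel learning bring within reach, and how far does it close the gap to deep networks?}

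The usual tools do not answer this. Dimension arguments fail because the span of the kernels now depends on the target. Bounds on the correlation between the target and one kernel fail because a ridgeless fit can have arbitrarily large coefficients. Such coefficients matter: $k$ Gaussians with nearly equal bandwidths reproduce, in the limit, every polynomial in $\|\vx\|_2^2$ of degree below $k$.

We answer the question for standard Gaussian inputs and two classes of targets; see Theorems~\ref{th:binned} and~\ref{th:curve}. In particular:
\begin{enumerate}
\item For \emph{every} function of binned features, the error of the best learned kernel machine is governed by the order and the number of the interactions in the target. The diagonal Gaussians \eqref{eq:lab} already attain the limits that hold for arbitrary metrics and profiles. This determines the gain over fixed kernels up to a constant in the exponent.
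\item For generalized additive models, the staircase survives kernel learning. With $d^\ell$ centers, a machine can use the quadratic part of the additive index freely, but it can use the remainder only up to degree $O(\ell)$. For example, the majority of the signs of the inputs needs $d^{\Theta(1/\varepsilon^2)}$ centers for squared error $\varepsilon$, although two hidden layers with $d+1$ threshold neurons compute it exactly.
\end{enumerate}

Two ideas drive the proofs. (i) The derivatives of one kernel, multiplied by polynomials, span a small space, whatever its parameters and its coefficient may be. This is the method of shifted partial derivatives of \citet{kayal}. (ii) These derivatives can be arranged in a matrix whose Frobenius norm is at most the $L^2$ norm of the machine, and whose diagonal records all interaction coefficients at once. A bound on the rank then becomes a bound on the whole sequence of coefficients.

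Section~\ref{sec:model} defines the model and Section~\ref{sec:rank} establishes its low-rank structure. Section~\ref{sec:analysis} states and proves the main results, and Section~\ref{sec:examples} applies them to examples. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

\section{Kernel Machines with Learned Kernels}\label{sec:model}

Let $\gamma$ be the standard Gaussian measure on $\R$. Inner products and norms are those of the real space $L^2(\gamma)$ or $L^2(\gamma^{\otimes d})$. We write $H_n$ for the orthonormal Hermite polynomials, $\partial$ for $d/dx$, and $L^*$ for the formal adjoint of an operator $L$ in $L^2(\gamma)$. Thus $\partial^*=x-\partial$, $\partial H_n=\sqrt n\,H_{n-1}$ and $\partial^*H_{n-1}=\sqrt n\,H_n$.

\subsection{Hypothesis Space}

\begin{definition}
Fix $r\ge1$. A \emph{unit} is a function $g(Q_1(\vx),\dots,Q_r(\vx))\in L^2(\gamma^{\otimes d})$, where $g$ is Borel and the $Q_i$ are polynomials of degree at most two. The class $\cK_k$ is the $L^2$ closure of the set of sums of $k$ units. Each unit has its own $g$ and its own $Q_i$.
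\end{definition}

With $r=1$, the class contains \eqref{eq:lab}. It also contains all radial kernels with a separate matrix bandwidth at each center, and all one-hidden-layer networks of width $k$. With $r=2$, it contains the expansions in any kernel that depends on $\|B\vx\|_2$, $\|B\vx_j\|_2$ and $\ip{B\vx}{B\vx_j}$. An example is the tangent kernel of a fully connected network of any depth, applied after a learned linear map $B$.

Put $E_k(f)=\dist(f,\cK_k)$. Let $E_k^{\LAB}(f)\ge E_k(f)$ be the distance from $f$ to the functions \eqref{eq:lab}, with $a_j\in\R$, $\mathbf c_j\in\R^d$ and $\theta_j\in[0,\infty)^d$ free.

These quantities also bound the sample size. Suppose that $f$ is the regression function and that a method outputs at most one unit per sample. Then its excess risk with $N$ samples is at least $E_N(f)^2$. This holds for every data set and every way of training the kernels, even without label noise.

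\subsection{Binned Features and Their Interactions}

Fix thresholds $t_1<\dots<t_p$, with $p\ge1$. Let $h_0=1,h_1,\dots,h_p$ be an orthonormal basis of the step functions on $\R$ that jump only at these thresholds. For $\alpha\in\{0,\dots,p\}^d$ put
\[
h_\alpha(\vx)=\prod_{i=1}^d h_{\alpha_i}(x_i),\qquad |\alpha|=\#\{i:\alpha_i\ne0\}.
\]
We call $h_\alpha$ an \emph{interaction of order} $|\alpha|$. A function is \emph{binned} if it is constant on each cell of the grid defined by the thresholds. The $h_\alpha$ form an orthonormal basis of the binned functions. Every tree ensemble that splits at the thresholds is binned. For $p=1$ and $t_1=0$, the binned functions are all functions of the signs of the inputs, and the expansion is the Fourier--Walsh expansion.

For binned $f$, let $f_{\le m}$ and $f_{>m}$ be its parts of order at most $m$ and above $m$. Let $\sigma_K(f)$ be the error left by its $K$ largest terms.

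\section{Theoretical Interpretation}\label{sec:rank}

The class $\cK_k$ is not a linear space, and it has infinitely many parameters. What the number of centers does control is the rank of a family of matrices that depend linearly on the machine. We say that a univariate operator has \emph{degree} at most $n$ and \emph{order} at most $o$ if it is a linear combination of the $x^a\partial^b$ with $a+b\le n$ and $b\le o$. Degrees and orders add over coordinates.

\begin{lemma}\label{lem:rank}
For each coordinate $i$, choose such operators $L_{i,a}$ and test functions $\chi_{i,b}$ that are polynomials or lie in $C_c^\infty(\R)$. If the identity is the only operator in coordinate $i$, then any $\chi_{i,b}\in L^2(\gamma)$ is allowed. For $G\in\cK_k$, consider the matrix
\[
M_{\mathbf a,\mathbf b}=\Bigl\langle G,\ \bigotimes_{i=1}^d L_{i,a_i}^*\chi_{i,b_i}\Bigr\rangle .
\]
Every finite submatrix whose rows have total degree at most $n$ and total order at most $o$ has rank at most $k\binom{o+r}{r}\binom{n+d}{d}$.
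\end{lemma}

\begin{proof}
First let $G=g(Q)$ be one unit with $g\in C_c^\infty(\R^r)$. All derivatives of $G$ grow at most polynomially. Integration by parts gives $M_{\mathbf a,\mathbf b}=\ip{L_{\mathbf a}G}{\bigotimes_i\chi_{i,b_i}}$, where $L_{\mathbf a}=\bigotimes_iL_{i,a_i}$. The first derivatives of $Q$ are affine, so $L_{\mathbf a}G$ lies in the span of the functions
\[
P(\vx)\,(Dg)(Q(\vx)),
\]
where $P$ is a monomial of degree at most $n$ and $D$ is a partial derivative of order at most $o$. This proves the bound for $k=1$ and smooth $g$, and rank is subadditive. Finally, $C_c^\infty(\R^r)$ is dense in $L^2$ of the law of $Q(\vx)$, the entries of $M$ are continuous in $G$, and upper bounds on rank pass to limits.
\end{proof}

Two elementary facts connect the rank with the $L^2$ norm.

\begin{lemma}\label{lem:tools}
\textup{(a)} Every square matrix $X$ satisfies $\sum_a|X_{aa}|\le(\rank X)^{1/2}\|X\|_F$.

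\textup{(b)} Let $T:L^2(\gamma)\to\R^n$ be bounded and linear. Suppose that $T^*Tu=u$ on a subspace of dimension $s$, and that $\tr T^*T<s+1$. Then $\|T^{\otimes d}G\|_2\le\|G\|$ for all $d$ and $G$.
\end{lemma}

\begin{proof}
(a) The left side is at most the sum of the singular values. Apply the Cauchy--Schwarz inequality. (b) The other eigenvalues of $T^*T$ are nonnegative and sum to less than one. Hence $\|T\|\le1$, and operator norms multiply under tensor products.
\end{proof}

Note that if the entries of $Tu$ are $\ip{u}{v_j}$, then $\tr T^*T=\sum_j\|v_j\|^2$.

\section{Approximation Analysis}\label{sec:analysis}

\subsection{Assumptions and Main Results}

The first result needs no assumption on the target except that it is binned.

\begin{theorem}\label{th:binned}
There are constants $c>0$ and $C\ge2$, and for each $\eta>0$ a constant $C_\eta$, all depending otherwise only on the thresholds and the basis $(h_l)$, with the following property. For all $d,r,k,m,K\ge1$ and every binned $f$ with $\|f\|\le1$,
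\begin{align}
\|f_{>m}\|&\le E_k(f)+\bigl(2k(d+2)^re^{-cm}\bigr)^{1/2},\label{eq:order}\\
\sigma_K(f_{\le m})&\le C_\eta^m\Bigl[E_k(f)+\bigl(2^rk\,d^{\eta m}/K\bigr)^{1/2}\Bigr],\label{eq:number}\\
E_k^{\LAB}(f)&\le\|f_{>m}\|+\sigma_K(f_{\le m})+C^m(K/k)^{1/2}.\label{eq:upper}
\end{align}
\end{theorem}

By \eqref{eq:order}, a target that some learned kernel machine approximates has little weight above order $O(\log kd)$. By \eqref{eq:number}, its part of any fixed order is close to a sum of $k\,d^{o(1)}$ interactions. By \eqref{eq:upper}, low order and sparsity are also sufficient, and LAB RBF kernels are enough to exploit them. The gain over fixed kernels follows.

\begin{corollary}\label{cor:gain}
Fix $r$, the thresholds and $\varepsilon\in(0,1/4)$. Let $n(k,d)$ be the least dimension of a linear space $V$ such that $\dist(f,V)\le E_k(f)+\varepsilon$ for all binned $f$ with $\|f\|\le1$. Then, as $d\to\infty$,
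\[
n(k,d)=d^{\,\Theta(\log k)}\qquad\text{uniformly for } d\le k\le e^{\sqrt d}.
\]
The same holds with $E_k^{\LAB}$ in place of $E_k$.
\end{corollary}

The second result concerns the generalized additive models
\begin{equation}\label{eq:gam}
f_d(\vx)=g\Bigl(\frac1{\sqrt d}\sum_{i=1}^dh(x_i)\Bigr).
\end{equation}

\begin{assumption}\label{as:gam}
The link $g$ is bounded and continuous almost everywhere. The feature $h\in L^2(\gamma)$ has mean zero and norm one, and it is not a polynomial of degree at most two.
\end{assumption}

Write $h=a\psi+b\varphi$, where $\psi\in\operatorname{span}\{H_1,H_2\}$ and $\varphi\perp H_0,H_1,H_2$ have norm one, and $b>0$. Let $q\ge3$ be the lowest degree in the Hermite expansion of $\varphi$. With independent standard normal $Z_1,Z_2$, define
\[
\hat g_{ij}=\E\bigl[g(aZ_1+bZ_2)H_i(Z_1)H_j(Z_2)\bigr],\qquad \cR_m=\sum_{j>m}\sum_{i\ge0}\hat g_{ij}^2 .
\]
So $\cR_m$ is the squared error of the best approximation to $g(aZ_1+bZ_2)$ that is arbitrary in $Z_1$ and a polynomial of degree $m$ in $Z_2$.

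\begin{theorem}\label{th:curve}
Suppose that Assumption~\ref{as:gam} holds. Fix $r\ge1$ and $m\ge0$, and let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $k=o\bigl(d^{(m+1)(q-2)/(q-1)}\bigr)$, then $\liminf E_k(f_d)^2\ge\cR_m$.
\item[(ii)] If $k/d^m\to\infty$, then $\limsup E_k^{\LAB}(f_d)^2\le\cR_m$.
\end{enumerate}
In particular, let $k=\lfloor d^\ell\rfloor$ with $m<\ell<(m+1)\frac{q-2}{q-1}$. Then both $E_k(f_d)^2$ and $E_k^{\LAB}(f_d)^2$ converge to $\cR_m$.
\end{theorem}

The lower bounds come from Propositions~\ref{pr:order} and~\ref{pr:number} below. These are statements about the machine alone and involve no target.

\subsection{Bounding the Order of Interactions}

\begin{proposition}\label{pr:order}
There is $c>0$, depending only on the thresholds and the basis $(h_l)$, such that every $G\in\cK_k$ satisfies
\[
\sum_\alpha e^{c|\alpha|}\ip{G}{h_\alpha}^2\le2k(d+2)^r\|G\|^2 .
\]
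\end{proposition}

The gain of $e^c$ per coordinate has a simple source. The operators $x$ and $\partial$ produce two independent directions from a step function, whereas Lemma~\ref{lem:rank} allows essentially one direction per coordinate.

\begin{proof}
\emph{Step 1: test functions.} Let $L_0=1$, $L_1=\partial$ and $L_2=x$, with degrees $\nu_0=0$ and $\nu_1=\nu_2=1$. The $3p+2$ distributions $1$, $x$ and $L_ah_l$ ($0\le a\le2$, $1\le l\le p$) are linearly independent. Indeed, the $\partial h_l$ are independent combinations of point masses, and the others form a basis of the piecewise affine functions on the bins. Hence there are $\chi_{l,b}\in C_c^\infty(\R)$ with
\begin{equation}\label{eq:dual}
\ip{h_j}{L_a^*\chi_{l,b}}=\delta_{jl}\delta_{ab}\qquad(0\le j\le p,\ 1\le l\le p,\ 0\le a,b\le2).
\end{equation}
Let $\tau\in(0,1/3)$ and $\kappa\in(0,1/2)$ be parameters. The functions in $C_c^\infty(\R)$ that vanish near the thresholds are dense in $L^2(\gamma)$. So we can choose such a function $\omega_l$ with $\|\omega_l-h_l\|\le\tau$ and $\ip{h_j}{\omega_l}=\delta_{jl}$ for $0\le j\le p$. It also satisfies $\ip{h_j}{\partial^*\omega_l}=0$ for all $j$.

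For $1\le l\le p$ and $s\in\{1,2,3\}$, define an $s\times s$ matrix $M^{l,s}(u)$ as follows. Its entry $(a,b)$, for $0\le a,b<s$, is $\ip{u}{L_a^*\xi_b}$. The test functions $\xi_b$, and weights $w_s$ that we use below, are
\[
\begin{array}{lll}
s=3:&(\chi_{l,0},\chi_{l,1},\chi_{l,2}),&w_3=2\tau/(1+2\kappa),\\[2pt]
s=2:&(\omega_l,\chi_{l,1}),&w_2=(1-3\tau)/(1+\kappa),\\[2pt]
s=1:&(\zeta_l),&w_1=\tau.
\end{array}
\]
The numbers $W_{s,a}=w_s\kappa^{\nu_a}$, $0\le a<s$, sum to one. We \emph{define} $\zeta_l\in L^2(\gamma)$ by the identity
\begin{equation}\label{eq:trace}
\ip{u}{h_l}=\sum_{s,a}W_{s,a}M^{l,s}(u)_{aa}\qquad\text{for all }u\in L^2(\gamma).
\end{equation}
For $0\le j\le p$ we have $M^{l,s}(h_j)=\delta_{jl}I$. For $s=2,3$ this follows from \eqref{eq:dual} and the choice of $\omega_l$. For $s=1$ it then follows from \eqref{eq:trace}.

\emph{Step 2: a contraction.} Put
\[
T^{l,s}(u)_{ab}=(W_{s,a}W_{s,b})^{1/4}M^{l,s}(u)_{ab},\qquad Tu=\bigl(\ip u1,\ (T^{l,s}(u))_{l,s}\bigr).
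\]
By Step 1, $\ip{Tu}{Th_j}=\ip u{h_j}$ for all $u$ and $0\le j\le p$. So $T^*T$ is the identity on a space of dimension $p+1$. As $\kappa\to0$ with $\tau$ fixed,
\[
\tr T^*T\to1+\sum_{l=1}^p\Bigl(2\tau\|\chi_{l,0}\|^2+(1-3\tau)\|\omega_l\|^2+\tau\Bigl\|3h_l-2\chi_{l,0}+(1-3\tau)\frac{h_l-\omega_l}{\tau}\Bigr\|^2\Bigr).
\]
The limit is $p+1+O(\tau)$, because $\chi_{l,0}$ does not depend on $\tau$. Moreover,
\[
w:=w_1+w_2+w_3=1-(1+\tau)\kappa+O(\kappa^2).
\]
Fix first $\tau$ and then $\kappa$ so small that $\tr T^*T<p+2$ and $w<1-\kappa$. Define $c>0$ by $e^{-c}=w/(1-\kappa)$.

For $\alpha$ with support $A$, and for $\mathbf s\in\{1,2,3\}^A$, let $X^{\alpha,\mathbf s}$ be the matrix obtained from $G$ by applying $T^{\alpha_i,s_i}$ in each coordinate $i\in A$ and $\ip\cdot1$ in each other coordinate. These matrices are the components of $T^{\otimes d}G$. Lemma~\ref{lem:tools}(b) gives
\begin{equation}\label{eq:bessel}
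\sum_{\alpha,\mathbf s}\|X^{\alpha,\mathbf s}\|_F^2\le\|G\|^2 .
\end{equation}

\emph{Step 3: removing the inactive coordinates from the rank bound.} Fix $\alpha$ and $\mathbf s$. Let $X_n^{\alpha,\mathbf s}$ be the principal submatrix on the indices $\mathbf a$ with $\sum_{i\in A}\nu_{a_i}=n$. Let $\rho_n$ be its rank, with $\rho_n=0$ if there are no such indices. We claim that
\begin{equation}\label{eq:series}
\sum_n\kappa^n\rho_n\le2k(d+2)^r(1-\kappa)^{-|\alpha|}.
\end{equation}
To see this, enlarge the matrix. In each coordinate $i\notin A$, use the operators $(\partial^*)^\beta/\sqrt{\beta!}$, of degree $\beta$, and the test functions $H_{\beta'}$, for all $\beta,\beta'\ge0$. The corresponding factor in Lemma~\ref{lem:rank} is
\[
\frac{\partial^\beta H_{\beta'}}{\sqrt{\beta!}}=\binom{\beta'}{\beta}^{1/2}H_{\beta'-\beta}.
\]
It equals $1$ for $\beta'=\beta$ and $0$ for $\beta'<\beta$. The principal submatrix of total degree $n$ has rank at most $k\binom{n+r}r\binom{n+d}d$. Multiply its rows by $\Lambda^{\sum_i\beta_i}$ and its columns by $\Lambda^{-\sum_i\beta_i'}$, and let $\Lambda\to\infty$. The limit is block diagonal, with one block $X^{\alpha,\mathbf s}_{n-\sum_i\beta_i}$ for each $(\beta_i)_{i\notin A}$. Therefore
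\[
\sum_{(\beta_i)}\rho_{n-\sum_i\beta_i}\le k\binom{n+r}r\binom{n+d}d .
\]
Multiply by $\kappa^n$ and sum over $n$. The left side becomes $(1-\kappa)^{|\alpha|-d}\sum_n\kappa^n\rho_n$. On the right, Euler's transformation of the hypergeometric series gives
\[
\sum_n\binom{n+r}r\binom{n+d}d\kappa^n=\frac{\sum_j\binom rj\binom dj\kappa^j}{(1-\kappa)^{d+r+1}}\le\frac{(1+\kappa d)^r}{(1-\kappa)^{d+r+1}}\le\frac{2(d+2)^r}{(1-\kappa)^d}.
\]
This proves \eqref{eq:series}.

\emph{Step 4: conclusion.} Put $w_{\mathbf s}=\prod_{i\in A}w_{s_i}$, so that $\sum_{\mathbf s}w_{\mathbf s}=w^{|\alpha|}$. The tensor product of the identities \eqref{eq:trace} reads
\[
\ip G{h_\alpha}=\sum_{\mathbf s,n}(w_{\mathbf s}\kappa^n)^{1/2}\tr X_n^{\alpha,\mathbf s}.
\]
Lemma~\ref{lem:tools}(a), the Cauchy--Schwarz inequality and \eqref{eq:series} give
\[
\ip G{h_\alpha}^2\le2k(d+2)^re^{-c|\alpha|}\sum_{\mathbf s}\|X^{\alpha,\mathbf s}\|_F^2 .
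\]
Multiply by $e^{c|\alpha|}$, sum over $\alpha$ and use \eqref{eq:bessel}.
\end{proof}

\subsection{Bounding the Number of Interactions}

In the last proof, each interaction had its own matrix. To count interactions, we place all those of a given order on the diagonal of one matrix, so that they share a single rank bound.

\begin{proposition}\label{pr:number}
Let $q\ge3$, and let $\varphi_1,\dots,\varphi_p$ be polynomials orthogonal to all polynomials of degree below $q$. Put $\varphi_0=1$ and $\varphi_\alpha(\vx)=\prod_i\varphi_{\alpha_i}(x_i)$. There is a constant $C_1$, depending only on $q$ and the $\varphi_l$, such that for all $G\in\cK_k$ and $m\ge0$,
\[
\sum_{|\alpha|=m}|\ip G{\varphi_\alpha}|\le\Bigl(2^{r+2}C_1^m\,k\,d^{m/(q-1)}\Bigr)^{1/2}\|G\| .
\]
\end{proposition}

\begin{proof}
Let $s=q-2$, $\kappa\in(0,1/2)$ and $Z=\sum_{a=0}^s\kappa^a$. We use the indices $0,\dots,s$ and $p$ further indices $*1,\dots,*p$. For $1\le a\le s$ and $1\le l\le p$, put
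\[
\begin{array}{ll}
L_0=1,&\chi_0=Z-\sum_{b=1}^s\kappa^b(H_b-c_b)H_b,\\[3pt]
L_a=\text{multiplication by }H_a-c_a,\quad&\chi_a=H_a,\\[3pt]
L_{*l}=\partial,&\chi_{*l}=\sum_{j\ge q}j^{-1/2}\ip{\varphi_l}{H_j}H_{j-1},
\end{array}
\]
where $c_a=-(1-\kappa^a)^{-1}\sum_{b=1}^s\kappa^b\ip{H_a}{H_b^2}$.

Then $\partial^*\chi_{*l}=\varphi_l$, and $\chi_{*l}$ is orthogonal to the polynomials of degree at most $s$. Also $\ip1{\chi_0}=1$, and the choice of $c_a$ gives $\ip{H_a}{\chi_0}=c_a$. Consequently $\ip1{L_a^*\chi_b}$ equals one if $a=b\in\{0,\dots,s\}$, and it vanishes for all other pairs of indices. By the definition of $\chi_0$,
\begin{equation}\label{eq:one}
\sum_{a=0}^s\frac{\kappa^a}Z\,L_a^*\chi_a=1 .
\end{equation}

Let $\lambda_a=(\kappa^a/Z)^{1/4}$ for $0\le a\le s$, and let $\lambda_{*l}=\tau>0$. Define $T(u)_{ab}=\lambda_a\lambda_b\ip u{L_a^*\chi_b}$. By \eqref{eq:one}, $\ip{Tu}{T1}=\ip u1$, so $T^*T1=1$. As $(\kappa,\tau)\to0$ we have $\chi_0\to1$ and $\tr T^*T\to1$. Fix $\tau$ and $\kappa_0<1/2$ so that $\tr T^*T<2$ for all $\kappa\le\kappa_0$. By Lemma~\ref{lem:tools}(b), the matrix $X=T^{\otimes d}G$ then has $\|X\|_F\le\|G\|$.

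Consider the indices of $X$ with exactly $m$ starred entries. Such an index is a pair $(\alpha,\beta)$. Here $\alpha$, with $|\alpha|=m$, records the starred entries, and $\beta$ lists the $d-m$ others. Since $T(u)_{*l,*l}=\tau^2\ip u{\varphi_l}$, identity \eqref{eq:one} gives
\[
\tau^{2m}\ip G{\varphi_\alpha}=\sum_\beta\bigl(\kappa^{\sum_i\beta_i}Z^{m-d}\bigr)^{1/2}X_{(\alpha,\beta),(\alpha,\beta)} .
\]
Let $X_n$ be the principal submatrix on all these pairs with $\sum_i\beta_i=n$. Its rows have degree at most $n+m$ and order $m$. By Lemma~\ref{lem:rank}, $\rank X_n\le k\,2^{m+r}\binom{n+m+d}d$. Lemma~\ref{lem:tools}(a) and the Cauchy--Schwarz inequality yield
\begin{align*}
\Bigl(\tau^{2m}\sum_{|\alpha|=m}|\ip G{\varphi_\alpha}|\Bigr)^2
&\le k\,2^{m+r}Z^{m-d}\sum_{n\ge0}\kappa^n\binom{n+m+d}d\,\|G\|^2\\
&\le\frac{k\,2^{m+r}(Z/\kappa)^m}{(1-\kappa)(1-\kappa^{q-1})^d}\,\|G\|^2,
\end{align*}
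where we used $Z(1-\kappa)=1-\kappa^{q-1}$. Take $\kappa=\kappa_0d^{-1/(q-1)}$. Then $(1-\kappa^{q-1})^d\ge1/2$ and $Z\le2$. The claim follows with $C_1=4/(\kappa_0\tau^4)$.
\end{proof}

\subsection{Proofs of the Main Results}

We need two standard facts, which are proved in Appendices~\ref{ap:atoms} and~\ref{ap:sym}. The first supplies the upper bound for binned targets.

\begin{lemma}\label{lem:atoms}
There is $C\ge2$, depending only on the $h_l$, such that every $F=\sum_\alpha c_\alpha h_\alpha$ satisfies $E_k^{\LAB}(F)\le k^{-1/2}\sum_\alpha C^{|\alpha|}|c_\alpha|$.
\end{lemma}

For the second, write $\psi_A=\prod_{l\in A}\psi(x_l)$ and $\varphi_B=\prod_{l\in B}\varphi(x_l)$. Put $U=d^{-1/2}\sum_l\psi(x_l)$, $N_{ij}=\binom di\binom{d-i}j$ and
\[
e_{ij}=N_{ij}^{-1/2}\sum_{|A|=i,\ |B|=j,\ A\cap B=\emptyset}\psi_A\varphi_B .
\]
These functions are orthonormal.

\begin{lemma}\label{lem:sym}
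Fix $i$ and $j$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:gam}, $\ip{f_d}{e_{ij}}\to\hat g_{ij}$ and $\|f_d\|^2\to\sum_{i',j'}\hat g_{i'j'}^2$.
\item[(b)] Replacing $\varphi$ by a function $\tilde\varphi\perp1,\psi$ of norm one changes $e_{ij}$ by $O(\|\varphi-\tilde\varphi\|)$ in norm, uniformly in $d$.
\item[(c)] If $\tilde\varphi$ is also bounded, then after this replacement $\|e_{ij}-H_i(U)e_{0j}\|\to0$.
\end{enumerate}
\end{lemma}

The class $\cK_k$ is closed under scaling. We may therefore replace any approximant $G$ by the projection of $f$ onto its span. So in all lower bounds we assume $\|G\|\le\|f\|$.

\begin{proof}[Proof of Theorem~\ref{th:binned}]
Let $P$ be the orthogonal projection onto the span of the $h_\alpha$ with $|\alpha|>m$. Then $\|f_{>m}\|\le\|f-G\|+\|PG\|$, and Proposition~\ref{pr:order} gives \eqref{eq:order}.

For \eqref{eq:number}, choose $q\ge3$ with $1/(q-1)\le\eta$. No nontrivial combination of $h_1,\dots,h_p$ is a polynomial. So the functionals $\ip{h_l}\cdot$ are independent on $\operatorname{span}\{H_j:j\ge q\}$, and this span contains polynomials $\varphi_l$ with $\ip{h_j}{\varphi_l}=\delta_{jl}$. It follows that $\ip f{\varphi_\alpha}=\ip f{h_\alpha}$ for every $\alpha$.

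Let $B\ge1$ bound the eigenvalues of the Gram matrix of the $\varphi_l$. The $\varphi_\alpha$ with different supports are orthogonal. For a given support, their Gram matrix is a tensor power. Hence, with $v_\alpha=\ip G{\varphi_\alpha}$,
\[
\sum_{|\alpha|\le m}\bigl(\ip f{h_\alpha}-v_\alpha\bigr)^2\le B^m\|f-G\|^2 .
\]
After its $K$ largest entries are deleted, the vector $v=(v_\alpha)_{|\alpha|\le m}$ has Euclidean norm at most $\|v\|_1/\sqrt K$. Thus
\[
\sigma_K(f_{\le m})\le B^{m/2}\|f-G\|+\|v\|_1/\sqrt K .
\]
Proposition~\ref{pr:number}, summed over the orders $0,\dots,m$, gives \eqref{eq:number}.

For \eqref{eq:upper}, apply Lemma~\ref{lem:atoms} to the $K$ largest terms of $f_{\le m}$. Their coefficients have $\ell_1$ norm at most $\sqrt K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Take $m=\lceil c^{-1}\log(2k(d+2)^r/\varepsilon^2)\rceil=O(\log k)$. By \eqref{eq:order}, the binned functions of order at most $m$ form an admissible space $V$, both for $E_k$ and for $E_k^{\LAB}$. Its dimension is at most $(pd+1)^m$.

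Conversely, take $m=\lfloor\log(k\varepsilon^2)/(2\log C)\rfloor$. Then $m=\Theta(\log k)$ and $m\le\sqrt d$. Consider the $\binom dm$ orthonormal functions $\prod_{i\in A}h_1(x_i)$ with $|A|=m$. By Lemma~\ref{lem:atoms}, each has $E_k\le E_k^{\LAB}\le\varepsilon$. So each lies within $2\varepsilon<1/2$ of any admissible $V$. Summing the squared norms of their projections gives $\dim V\ge\frac34\binom dm\ge\frac34d^{m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curve}]
(i) It is enough to consider sums $G$ of $k$ units with $\|G\|\le\sup|g|$. We claim that $\ip G{e_{ij}}\to0$ uniformly over such $G$, for every fixed $i\ge0$ and $j>m$. By Lemma~\ref{lem:sym}(b), in proving this we may replace $\varphi$ by a normalized truncation of its Hermite expansion. So assume that $\varphi$ is a polynomial.

For $J\subset\{1,\dots,d\}$, put
\[
e_{ij}^J=N_{ij}^{-1/2}\Bigl(\sum_{A\subset J^c,\,|A|=i}\psi_A\Bigr)\Bigl(\sum_{B\subset J,\,|B|=j}\varphi_B\Bigr).
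\]
Then $e_{ij}$ is $2^{i+j}$ times the average of $e_{ij}^J$ over all $J$. For almost every value of the coordinates outside $J$, the function $G$ is a sum of $k$ units in the coordinates in $J$. Apply Proposition~\ref{pr:number} to this restriction. Then integrate over the coordinates outside $J$ and use the Cauchy--Schwarz inequality. The result is
\[
|\ip G{e_{ij}^J}|^2=O\Bigl(N_{ij}^{-1}\binom di\,k\,d^{j/(q-1)}\Bigr)=O\bigl(k\,d^{-j(q-2)/(q-1)}\bigr)=o(1),
\]
uniformly in $J$ and $G$. This proves the claim.

Return to the original $\varphi$. For fixed $n$, Bessel's inequality and Lemma~\ref{lem:sym}(a) give
\[
\|f_d-G\|^2\ge\sum_{i\le n}\sum_{m<j\le n}\ip{f_d-G}{e_{ij}}^2=\sum_{i\le n}\sum_{m<j\le n}\hat g_{ij}^2+o(1).
\]
Let $d\to\infty$ and then $n\to\infty$.

(ii) Fix $\varepsilon>0$. By Lemma~\ref{lem:sym}(a), for large $n$ the limiting distance from $f_d$ to $\sum_{i\le n,\,j\le m}\hat g_{ij}e_{ij}$ is at most $\cR_m^{1/2}+\varepsilon$. Finite combinations of univariate Gaussians are dense in $L^2(\gamma)$. So those orthogonal to $1$ and $\psi$ are dense in $\{1,\psi\}^\perp$. By Lemma~\ref{lem:sym}(b) and (c), there is such a combination $\tilde\varphi$, independent of $d$, for which
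\[
F_d=\sum_{i\le n,\,j\le m}\hat g_{ij}\,H_i(U)\binom dj^{-1/2}\sum_{|B|=j}\tilde\varphi_B
\]
satisfies $\limsup\|f_d-F_d\|\le\cR_m^{1/2}+2\varepsilon$.

Let $U'=\pm U$, with the sign chosen to make the coefficients of the $x_l^2$ nonnegative. A polynomial in $U'$ of degree at most $n$ is the $L^2$ limit, as $t\downarrow0$, of the same polynomial in $(1-e^{-tU'})/t$. Thus it is a limit of combinations of $n+1$ functions of the form
\[
\exp\Bigl\{-\sum_l\theta_l^2x_l^2+\sum_lb_lx_l\Bigr\}.
\]
This family is closed under products. Each of its members is an $L^2$ limit of single terms of \eqref{eq:lab}. Hence $F_d$ is a limit of machines \eqref{eq:lab} with $O(d^m)$ terms, which is at most $k$ for large $d$. Since $\varepsilon$ was arbitrary, (ii) follows.
\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section, $r$ is fixed.

\textbf{Decision trees.} A bounded tree of depth $m$ that splits at the thresholds has order at most $m$ and at most $(2p+2)^m$ nonzero interactions. By \eqref{eq:upper}, trees of depth $O(\log d)$ are approximated by LAB RBF machines of polynomial size. The proof of Corollary~\ref{cor:gain} shows that a fixed feature space needs dimension $d^{\Omega(\log d)}$ for this class. Here kernel learning gives a superpolynomial advantage. By the corollary, it is the largest that a machine of polynomial size can have on binned features.

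\textbf{Majority.} Take $g=h=\operatorname{sign}$ in \eqref{eq:gam}. Then $a^2=2/\pi$ and $q=3$. The addition formula for Hermite polynomials gives
\[
\cR_m=\sum_n\ip g{H_n}^2\,\Pr\{\mathrm{Bin}(n,1-2/\pi)>m\}.
\]
Since $\ip g{H_n}^2=\Theta(n^{-3/2})$ for odd $n$, we have $\cR_m=\Theta((m+1)^{-1/2})$. So for small fixed $\varepsilon$ and $d\to\infty$, squared error $\varepsilon$ requires $d^{\Theta(1/\varepsilon^2)}$ centers, and that many suffice. If $k\to\infty$ and $k=o(\sqrt d)$, the optimal squared error converges to
\[
\cR_0=1-\tfrac2\pi\arcsin\tfrac2\pi\approx0.56 .
\]

\textbf{Hermite features.} For $h=H_q$ with $q\ge3$, we have $\cR_m=\sum_{j>m}\ip g{H_j}^2$. Suppose that $\ell>0$ is not an integer and that $q$ is large enough in terms of $\ell$. Then the best machine with $d^\ell$ centers has limiting squared error exactly $\cR_{\lfloor\ell\rfloor}$. The $O(d^{\lfloor\ell\rfloor})$ fixed features $\prod_{i\in B}H_q(x_i)$, $|B|\le\ell$, achieve the same error. In contrast, a network with two hidden layers reaches any fixed accuracy with $O(d)$ neurons, by approximating $h$ and $g$ separately.

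\section{Related Works}\label{sec:related}

\textbf{Kernels with local bandwidths.} \citet{hr} showed that Gaussians with varying widths attain the rates of nonlinear wavelet approximation in fixed dimension. \citet{he} introduced the ridgeless LAB RBF model and derived a learning rate for an associated $\ell_0$-regularized problem. Our results concern growing dimension, and they bound all choices of the bandwidths at once.

\textbf{Limits of fixed kernels.} The staircase for rotation-invariant kernels and random features is due to \citet{ghorbani}. Dimension lower bounds such as those of \citet{kamath} apply to any kernel that is independent of the target, and the last step of Corollary~\ref{cor:gain} is an argument of this type. \citet{nichani} prove that three-layer networks have an advantage over fixed kernels on hierarchical targets. To our knowledge, Theorem~\ref{th:curve} is the first staircase theorem for kernels whose local metrics and profiles are chosen with full knowledge of the target.

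\textbf{Lower bounds for particular targets.} Exponential separations between one and two hidden layers were proved with unrestricted weights under heavy-tailed inputs \citep{eldan,venturi}, and with exponentially bounded weights on bounded domains \citep{daniely,safran}. \citet{bortolotto} treat radial targets under the Gaussian measure. These results concern ridge units. Closest to our work are the recent exponential lower bounds on Gaussian ranks in quantum information \citep{wei,reardon}. In particular, \citet{wei} show that approximating the tensor powers of a fixed non-Gaussian state needs exponentially many Gaussian terms, with no restriction on the coefficients. That is the counterpart of a single term of the sum in Proposition~\ref{pr:order}. We bound the entire sum, which is what allows arbitrary binned targets. We also allow arbitrary profiles, and we obtain the exponents in the polynomial range.

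\textbf{Sources of the method.} The count in Lemma~\ref{lem:rank} adapts the argument of \citet{kayal} for exact representations by sums of powers of low-degree polynomials. The form of our two inequalities is modeled on results for Boolean circuits: the decay of the Fourier tail \citep{lmn} and the $\ell_1$ bounds on each Fourier level \citep{tal}.

\section{Conclusion}\label{sec:conclusion}

On binned features, what a machine gains by learning its kernels is the ability to select a sparse set of interactions of logarithmic order. This gain is quasi-polynomial, and the diagonal bandwidths of LAB RBF kernels already realize it. On generalized additive models, kernel learning handles the quadratic part of the index and leaves a staircase for the rest. It therefore does not replace depth.

The results have limits. They assume Gaussian inputs, and the upper bounds let the centers lie anywhere. The lower bounds apply to the kernel expansion itself. They do not apply after its output is clipped or thresholded, which adds a layer and makes majority easy. Finally, we do not know whether the factor $(q-2)/(q-1)$ in Theorem~\ref{th:curve} can be removed.

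\appendix

\section{Proof of Lemma~\ref{lem:atoms}}\label{ap:atoms}

Let $\mathcal B$ be the closed absolutely convex hull of the univariate Gaussians normalized in $L^2(\gamma)$. It contains the constant $1$. Let $n_s$ be the normal density with variance $s^2$, let $S$ be the indicator of $(t,\infty)$, and put $s_j=2^{-j}$. Telescoping gives
\[
S=S*n_1+\sum_{j\ge1}\bigl(S-S*n_{\sqrt3s_j}\bigr)*n_{s_j}\qquad\text{in }L^2(\gamma).
\]
We have $\int\|n_1(\cdot-y)\|\,dy<\infty$ and $\sup_y\|n_s(\cdot-y)\|=O(s^{-1/2})$. Also $\int|S-S*n_{\sqrt3s}|\,dy=O(s)$. Since $\sum_js_j^{1/2}<\infty$, the function $S$ lies in a multiple of $\mathcal B$. Hence all $h_l$ lie in $C\mathcal B$ for some $C\ge2$.

Taking tensor products, $F$ lies in $\sum_\alpha C^{|\alpha|}|c_\alpha|$ times the closed absolutely convex hull of the normalized LAB RBF kernels. Maurey's sampling argument \citep{pisier} approximates each point of this hull within $k^{-1/2}$ by $k$ terms. \qed

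\section{Proof of Lemma~\ref{lem:sym}}\label{ap:sym}

This is the classical limit theorem for symmetric statistics \citep{dynkin}. Put $V=d^{-1/2}\sum_l\varphi(x_l)$. The coefficient of $s^it^j$ in
\[
\prod_{l=1}^d\Bigl(1+\frac{s\psi(x_l)+t\varphi(x_l)}{\sqrt d}\Bigr)
\]
is $(N_{ij}/d^{i+j})^{1/2}e_{ij}$, and $N_{ij}/d^{i+j}\to1/(i!\,j!)$. Expand the logarithm of the product as a formal power series. Its linear part is $sU+tV$. By the law of large numbers, its quadratic part tends in probability to $-(s^2+t^2)/2$. Each higher coefficient tends to zero in probability, because $\max_l(|\psi(x_l)|+|\varphi(x_l)|)/\sqrt d$ does. The generating function of the Hermite polynomials now shows that
\begin{equation}\label{eq:sym}
e_{ij}-H_i(U)H_j(V)\to0\quad\text{in probability}.
\end{equation}

(a) We have $f_d=g(aU+bV)$, and $(U,V)$ converges in law to $(Z_1,Z_2)$. The variables $f_de_{ij}$ and $f_d^2$ are bounded in $L^2$. So \eqref{eq:sym} and the continuous mapping theorem give the convergence of their expectations.

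(b) Group the terms of the difference by the set $A\cup B$. The $\binom d{i+j}$ groups are orthogonal, and each has norm $O(N_{ij}^{-1/2}\|\varphi-\tilde\varphi\|)$.

(c) By \eqref{eq:sym} applied to $\tilde\varphi$, the difference tends to zero in probability. It is a polynomial of bounded degree, with bounded coefficients, in finitely many coefficients of the logarithm above. When $\tilde\varphi$ is bounded, each moment of these coefficients is bounded uniformly in $d$. So the convergence also holds in $L^2$. \qed

\end{document}
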